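\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Minimum Time and Damping Limit of Low-Recoil\\ Aerial Plug-Pulling through a Compliant Wire}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a multirotor that pulls a plug through a wire can be level and nearly at rest when the plug comes out, although the breakaway force is only known to lie in an interval. We study a one-axis model with rate-limited horizontal thrust, a massless wire with a convex force law, and room to swing back. For an elastic wire, repeated tugs guarantee a level release at any prescribed speed bound $\eps>0$, and we find the least number of tugs exactly. With Kelvin--Voigt damping, this is possible if and only if $\eps$ exceeds the retardation time of the wire multiplied by the largest breakaway force per unit mass. We then show that the minimum task time is asymptotic to $C/\eps^2$ and determine $C$, including its dependence on damping of order $\eps$. A positive recoil limit is also proved for wires with finitely many creep modes. Finally, for a full aerial manipulator with bounded thrust and velocities and an elastic wire, no motion of the arm improves the order $\eps^{-2}$.
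\end{abstract}

\section{INTRODUCTION}
Multirotors are increasingly used to exert forces on their surroundings, and plug-pulling has become a test case for tasks in which such a force vanishes without warning \cite{byun21,byun23,byun24,byun25,marshall}. An underactuated vehicle usually pulls by leaning. When the plug comes out the lean is still there, and the vehicle is thrown away from the wall. Byun et al.\ \cite{byun21} handle this recoil with a hybrid automaton that places a stabilizing mode between wire-pulling and free flight.

The work left to that mode is determined by the set of states in which the plug may come out. This set depends on how the wire is loaded, so it is natural to ask how small it can be made. Can the vehicle be almost hovering at the moment of release, without knowing the force at which the release will occur? If so, how long does the task take?

Our answer rests on one observation. The plug can come out only when the tension is higher than it has ever been, and at all other times the vehicle is free to lean. A compliant wire lets it lean to gather momentum, return to level flight, and set each new record of tension near a turning point of its motion. This leads to an optimal control problem whose release constraints apply only at record times.

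\subsection{Related Works}
Existing methods improve the response to the release. They include the hybrid controllers of \cite{byun21,byun23}, release detection followed by a recovery trajectory \cite{byun24}, and safety-critical control \cite{byun25}. The setting closest to ours is that of Marshall et al.\ \cite{marshall}, who extract an object through an elastic cable and obtain a small overshoot in experiments by estimating the cable stiffness. As far as we know, none of these works optimizes the release state over loading histories or gives a limit valid for all controllers.

Freeing an object by jerking it is an everyday idea. Tiwari et al.\ \cite{tiwari} study how slack--taut cycles extract a filament from a tangle, without a requirement on the state of the puller. For a single passive viscoelastic impact, it is known that the force peaks before the displacement does \cite{argatov}. Our damping limits extend this effect to arbitrary controlled histories. Sturm comparison and cycle-by-cycle estimates were used in a different minimum-time problem, the damping of a pendulum, by Ovseevich \cite{ovseevich}.

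\subsection{Contributions}
For a one-axis model with rate-limited thrust, we give the exact condition under which a level release at speed at most $\eps$ can be guaranteed. For an elastic wire, every strictly increasing pull is shown to have a positive recoil limit, which repeated tugs remove (Theorem~\ref{thm:feas}). The main result is the minimum task time as $\eps\to0$, with its exact constant (Theorem~\ref{thm:time}). We also show that the damping limit persists for wires with memory (Theorem~\ref{thm:creep}), and that the order $\eps^{-2}$ persists for a full aerial manipulator with an elastic wire and a bounded flight envelope (Theorem~\ref{thm:full}).

\subsection{Outline}
Section II states the model and the problem. Section III constructs the elementary maneuvers, and Section IV contains the theorems and their proofs. Section V evaluates the formulas for a linear wire and discusses their scope.

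\section{PROBLEM SETUP}
\subsection{Notations}
All forces are divided by the mass of the vehicle. We write $x$ for the displacement away from the wall, measured from the position where the wire is just taut, $v$ for the velocity and $F$ for the tension. The horizontal thrust is $a$. At constant altitude $a=g\tan\theta$, where $\theta$ is the lean away from the wall, so $a=0$ means level flight.

\subsection{Dynamical Model}
\begin{assumption}[Vehicle]\label{as:veh}
The wire is massless and horizontal and acts at the center of mass. The function $a$ is Lipschitz, and
\begin{equation}\label{eq:veh}
\dot x=v,\qquad \dot v=a-F,\qquad |\dot a|\le j
\end{equation}
for a constant $j>0$. For $t\le0$ we have $x=v=a=0$. Negative values of $x$ are not restricted.
\end{assumption}
A bound on $\dot a$ is a standard way to represent the finite rotation rate of a multirotor \cite{mueller}.

\begin{assumption}[Wire]\label{as:wire}
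The tension is $F=\varphi(y)$, where $y=x+\tau v$ and $\tau\ge0$. The function $\varphi$ is convex, vanishes on $(-\infty,0]$, and is positive and $\mathcal C^1$ on $(0,\infty)$.
\end{assumption}
For $\tau=0$ the wire is elastic. For $\varphi(y)=\omega^2\max\{y,0\}$ it obeys the Kelvin--Voigt law with retardation time $\tau$, cut off at zero tension. We put $W(Y)=\int_0^Y\varphi$. The two assumptions give
\begin{equation}\label{eq:yv}
\dot y=v+\tau(a-\varphi(y)),\qquad \dot v=a-\varphi(y),
\end{equation}
and, almost everywhere,
\begin{equation}\label{eq:ydd}
\ddot y=a-\varphi(y)+\tau\Big(\dot a-\frac{d}{dt}\varphi(y)\Big).
\end{equation}

\subsection{Scenario}
We use the guard of \cite{byun21}: the plug comes out when $F$ first reaches a threshold $F_{TH}$. The tension then drops to zero, while $x$, $v$ and $a$ are continuous. The controller knows only that $F_{TH}\in[F_-,F_+]$, where $0<F_-<F_+$.

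Let $Y_\pm=\varphi^{-1}(F_\pm)$ and $I=[Y_-,Y_+]$. Values of $\varphi$ beyond $Y_+$ do not affect the task. We therefore take $\varphi$ to be affine there, so that it is Lipschitz with constant $L=\varphi'(Y_+)$.

No measurement depends on $F_{TH}$ before the release. Hence a deterministic controller, with or without feedback, produces a single trajectory, and $F_{TH}$ only decides where it is interrupted. We call this trajectory a \emph{maneuver}, and continue it for all time as if the plug stayed in. Let $t(Y)$ be the first time at which $y=Y$. The map $t(\cdot)$ is strictly increasing and left-continuous, and $\dot y(t(Y))\ge0$.

\begin{definition}[Quiet maneuver]
For $\eps>0$ and $\delta\ge0$, a maneuver is \emph{$(\eps,\delta)$-quiet} if $t(Y_+)<\infty$ and
\[
|v(t(Y))|\le\eps,\quad |a(t(Y))|\le\delta\qquad\text{for all }Y\in I.
\]
Its \emph{duration} is $t(Y_+)$. The infimum of the durations of all such maneuvers is $\mathcal T(\eps,\delta,\tau)$.
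\end{definition}

\begin{definition}[Number of tugs]
The number of tugs $N$ is one plus the number of discontinuities of $t(\cdot)$ restricted to $I$.
\end{definition}
In particular, a pull with strictly increasing tension has $N=1$.

\begin{remark}
After an $(\eps,0)$-quiet release, a triangular pulse of $a$ brings the vehicle to hover within the distance $\eps^{3/2}/\sqrt j$. Staying level for a time $t_d$ before braking adds at most $\eps t_d$.
\end{remark}

\section{TRAJECTORY GENERATION}
We call the state $(y,\dot y,a)=(Y,0,0)$ the \emph{peak} $Y$. The initial hover is the peak $0$.

\subsection{Level Flight to a Peak}\label{sec:level}
Set $a\equiv0$ and solve (\ref{eq:yv}) backward in time from a peak $Y'>0$. By (\ref{eq:ydd}), $\ddot y<0$ whenever $y>0$ and $\dot y\ge0$. The backward solution therefore reaches $y=0$ in finite time, with $v=\dot y=V(Y')>0$. In forward time, a level vehicle that passes $y=0$ at the speed $V(Y')$ rises to the peak $Y'$ with $\dot y$ decreasing.

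Let $w$ be the value of $\dot y$ at a level $Y\in[0,Y']$ on the way. Multiplying (\ref{eq:ydd}) by $\dot y$ and integrating up to the peak gives
\begin{equation}\label{eq:level}
\tfrac12w^2\le W(Y')-W(Y)+\tau Lw\,(Y'-Y),
\end{equation}
with equality if $\tau=0$. The velocity at that level is $v=w+\tau\varphi(Y)$.

\subsection{Run-Up}\label{sec:runup}
Let $V>0$ and $\alpha>0$. From any peak $Y\ge0$, the state $(y,v,a)=(0,V,0)$ can be reached with $y\le Y$ and $|a|\le\alpha$, as follows.

Decrease $a$ to $-\alpha$ and hold it. By (\ref{eq:ydd}), $\ddot y\le0$ wherever $\dot y>0$, so $\dot y$ never becomes positive. Eventually $\dot v\le-\alpha$, so at some time $v<0$ and $y<0$. Now return $a$ to zero, during which $\dot y=v+\tau a<0$. Coast, and then apply a pulse $0\le a\le\alpha$ of area $V-v$. If the coast is long enough, $y$ stays negative during the pulse. Finally, coast to $y=0$.

\subsection{Fast Return}\label{sec:return}
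The run-up is slow. To construct a fast return to a peak $Y>0$, let $z(t;Y,j)$ solve
\begin{equation}\label{eq:z}
\ddot z=jt-\varphi(z),\qquad z(0)=Y,\quad \dot z(0)=0.
\end{equation}
Initially $\dot z<0$. As long as this holds, $\ddot z$ is strictly increasing and at least $jt-\varphi(Y)$. Hence $\dot z$ has a first positive zero $t_*\le2\varphi(Y)/j$, and $\ddot z(t_*)>0$. We define the \emph{return time}
\[
P(Y)=P(Y,j)=2t_*.
\]
Both zeros $0$ and $t_*$ of $\dot z$ are simple, so $P$ is continuous in $(Y,j)$. For $\tau=0$, the triangular input and the reflected trajectory
\begin{equation}\label{eq:tent}
\begin{split}
\bar a(t)&=j\min\{t,P-t\},\\
\bar y(t)&=z(\min\{t,P-t\};Y,j)
\end{split}
\end{equation}
lead from the peak $Y$ back to itself in the time $P$.

\section{RECOIL AND MINIMUM-TIME ANALYSIS}
\subsection{Feasibility and Number of Tugs}
\begin{theorem}\label{thm:feas}
Let Assumptions \ref{as:veh} and \ref{as:wire} hold, and let $0\le\delta<F_-$.

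(a) Every $(\eps,\delta)$-quiet maneuver satisfies
\[
\eps>\tau(F_+-\delta),\qquad
N\ge\frac{2}{\eps^2}\int_I(\varphi(Y)-\delta)\,dY.
\]

(b) An $(\eps,0)$-quiet maneuver exists if and only if $\eps>\tau F_+$. In that case $\sup|a|$ can be made arbitrarily small.

(c) For $\tau=0$, the least number of tugs of an $(\eps,0)$-quiet maneuver is $\lceil2(W(Y_+)-W(Y_-))/\eps^2\rceil$.
\end{theorem}

\begin{proof}
(a) At $t(Y_+)$ we have $\dot y\ge0$, so (\ref{eq:yv}) gives $v\ge\tau(F_+-\delta)$. Near that time $\dot v<0$. By left-continuity, $\eps\ge v(t(Y))>v(t(Y_+))$ for $Y$ slightly below $Y_+$. This proves the first inequality.

Suppose that $t(\cdot)$ is continuous on $(Y,Y']\subset I$. Its image is a time interval on which $\dot y\ge0$, $|a|\le\delta$ and $|v|\le\eps$. There,
\[
(\varphi(y)-\delta)\dot y\le-\dot v\,(v+\tau\dot v)\le-v\dot v.
\]
Thus $\int_Y^{Y'}(\varphi-\delta)\le\eps^2/2$. If $N$ is finite, $(Y_-,Y_+]$ splits into at most $N$ such intervals, and the second inequality follows.

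(b) Necessity is contained in (a). For sufficiency, take a partition $Y_-=Y_0<\dots<Y_N=Y_+$. Visit the peaks $Y_1,\dots,Y_N$ in order by alternating run-ups and level flights. Each $Y\in(Y_{n-1},Y_n]$ is first reached during the $n$th level flight, and $Y_0$ during the first one. At that time $a=0$ and $0\le v\le w+\tau F_+$. By (\ref{eq:level}), $w$ tends to zero uniformly with the mesh of the partition. A fine partition therefore gives $v\le\eps$.

(c) For $\tau=0$, (\ref{eq:level}) gives $v^2\le2(W(Y_n)-W(Y_{n-1}))$. A partition with equal increments of $W$ attains the bound in (a), rounded up.
\end{proof}

Taking $N=1$ in (a) shows that no strictly increasing pull can make both $\eps$ and $\delta$ small, however slowly it is flown. By (b), repeated tugs on an elastic wire can do so under any limit on the lean.

\subsection{Minimum Time}
\begin{theorem}\label{thm:time}
Let Assumptions \ref{as:veh} and \ref{as:wire} hold, with $\varphi$, $j$ and $F_\pm$ fixed. Let $\eps\to0$, $\delta\to0$ and $\tau/\eps\to\rho$, where $0\le\rho<1/F_+$. The values $\delta=0$ and $\tau=0$ are allowed. Then
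\begin{equation}\label{eq:main}
\eps^2\,\mathcal T(\eps,\delta,\tau)\longrightarrow
\int_{Y_-}^{Y_+}\frac{2\varphi(Y)P(Y)}{(1-\rho\varphi(Y))^2}\,dY.
\end{equation}
\end{theorem}

The proof uses three lemmas. They show that one tug raises the record by at most about $\eps^2G(Y)$, where
\[
G(Y)=\frac{(1-\rho\varphi(Y))^2}{2\varphi(Y)},
\]
that consecutive tugs are at least about $P(Y)$ apart, and that both bounds can be met together. The functions $G$ and $P$ are continuous and positive on $I$. All $O(\cdot)$ and $o(\cdot)$ terms below are uniform over $Y\in I$ and over maneuvers.

The first lemma says that the ramp in (\ref{eq:z}) stops the backswing sooner than any other input. This is where convexity is used.

\begin{lemma}\label{lem:comp}
Suppose that $\ddot y=a-\varphi(y)$ and $|\dot a|\le j$, with $y(0)=Y>0$ and $\dot y(0)=a(0)=0$. Then $\dot y(t)\le\dot z(t;Y,j)$ for $0\le t\le P(Y)/2$.
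\end{lemma}

\begin{proof}
Take $j'>j$, and put $z=z(\cdot\,;Y,j')$, $u=-\dot z$ and $w=\dot z-\dot y$. Since $z-y=O(t^2)$, we have $\dot w\ge(j'-j)t-O(t^2)$. So $w>0$ for small $t>0$.

Suppose that $w$ has a first positive zero $t_1<P(Y,j')/2$. On $(0,t_1)$ we have $y<z$ and $\dot y<\dot z<0$. In particular, each of $y$ and $z$ crosses the possible corner of $\varphi$ at most once. Almost everywhere on this interval,
\begin{align*}
\ddot u+\varphi'(z)u&=-j',\\
\ddot w+\varphi'(z)w&=j'-\dot a+(\varphi'(y)-\varphi'(z))\dot y>0,
\end{align*}
where the inequality follows from convexity. Therefore
\[
\frac{d}{dt}(u\dot w-\dot uw)=u\,(\ddot w+\varphi'(z)w)+j'w>0.
\]
The function $u\dot w-\dot uw$ is Lipschitz and vanishes at $0$, so $u(t_1)\dot w(t_1)>0$. This contradicts $u(t_1)>0$ and $\dot w(t_1)\le0$. Letting $j'\downarrow j$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:tug}
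Fix a small $\nu>0$. Suppose that at a time $t_0$ a maneuver has
\begin{equation}\label{eq:rec}
y=Y\in I,\quad \dot y\ge0,\quad |v|\le\eps,\quad |a|\le\delta.
\end{equation}
Far enough along the limit in Theorem \ref{thm:time}, $\dot y$ has a first zero $s\ge t_0$, and the following hold.

(i) $s-t_0=O(\eps)$ and $y(s)-Y\le\eps^2(G(Y)+o(1))$, with equality if $v(t_0)=\eps$.

(ii) $\dot y(s+t)<0<\dot y(s-t)$ for $0<t\le P(Y)/2-\nu$.
\end{lemma}

\begin{proof}
Let $\tilde y$ solve $\ddot{\tilde y}=a-a(t_0)-\varphi(\tilde y)$ with $\tilde y(t_0)=Y$ and $\dot{\tilde y}(t_0)=0$. Apply Gronwall's inequality to (\ref{eq:yv}) on any fixed window around $t_0$. It shows that $y$ and $\dot y$ are bounded there, and that $y-\tilde y$ and $\dot y-\dot{\tilde y}$ are $O(\eps+\delta+\tau)$. By (\ref{eq:ydd}),
\begin{equation}\label{eq:conc}
\ddot y=-\varphi(Y)+O(|t-t_0|+\delta+\tau).
\end{equation}
So there is a fixed $h>0$ such that $\ddot y\le-F_-/2$ for $|t-t_0|\le h$. By (\ref{eq:yv}),
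\[
0\le\dot y(t_0)\le\eps\,(1-\rho\varphi(Y)+o(1)),
\]
with equality on the right if $v(t_0)=\eps$. Hence $s-t_0=O(\eps)$, and (\ref{eq:conc}) gives
\[
y(s)-Y=\frac{\dot y(t_0)^2}{2\varphi(Y)+o(1)}.
\]
This proves (i).

Within the distance $h$ of $t_0$, the signs in (ii) follow from strict concavity. For $h\le t\le(P(Y)-\nu)/2$, apply Lemma \ref{lem:comp} to $\tilde y$ in both directions of time:
\[
\pm\dot{\tilde y}(t_0\pm t)\le\dot z(t;Y,j)\le-c.
\]
By compactness, $c>0$ can be chosen independent of $t$ and $Y$. Since $\dot y-\dot{\tilde y}=o(1)$ and $s-t_0=o(1)$, (ii) follows.
\end{proof}

The last lemma corrects the fast return for weak damping and a small arrival speed.

\begin{lemma}\label{lem:ret}
For each $\nu>0$ there is $r>0$ with the following property. For all $Y\in I$ and $\tau,\kappa\in[0,r]$, an input with $|\dot a|\le j$ leads from the peak $Y$ to $(y,\dot y,a)=(Y,\kappa,0)$ in time at most $P(Y)+\nu$, with $y\le Y$ throughout.
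\end{lemma}

\begin{proof}
Choose $j'\in(0,j)$ such that $\bar P=P(Y,j')\le P(Y)+\nu$ on $I$. Let $(\bar a,\bar y)$ be (\ref{eq:tent}) with $j'$ in place of $j$. Choose $0<h<\min_I\bar P/2$, independent of $Y$, such that $\bar y\ge Y_-/2$ and $\ddot{\bar y}\le-F_-/2$ on the end intervals $[0,h]$ and $[\bar P-h,\bar P]$. Between these intervals, $\bar y\le Y-F_-h^2/4$.

Apply $a=\bar a$ on $[0,\bar P-h]$. By Gronwall's inequality and (\ref{eq:veh})--(\ref{eq:ydd}), both $x-\bar y$ and $y-\bar y$ are $O(r)$ there, together with their first two derivatives.

On $[\bar P-h,\bar P]$ prescribe $x=\bar y+p$. Here $p$ is the polynomial of degree at most five that makes $x,\dot x,\ddot x$ continuous at $\bar P-h$ and gives
\[
\ddot x=-\varphi(Y),\quad \dot x=\kappa+\tau\varphi(Y),\quad x=Y-\tau\dot x
\]
at $\bar P$. Its six boundary values are $O(r)$, so $\|p\|_{\mathcal C^3}=O(r)$. This motion is produced by $a=\ddot x+\varphi(x+\tau\dot x)$, which joins $\bar a$ continuously, and it ends in the required state.

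On the last interval $\bar y$ is bounded in $\mathcal C^3$, so $\|y-\bar y\|_{\mathcal C^2}=O(r)$. Since $\varphi'$ is uniformly continuous on $[Y_-/4,\infty)$, the rate $\dot a=\dddot x+\varphi'(y)\dot y$ tends uniformly to $-j'$ as $r\to0$. Hence $|\dot a|\le j$ for small $r$.

Finally, for small $r$ the function $y$ is concave on both end intervals and is below $Y$ between them. Together with $y(0)=y(\bar P)=Y$, $\dot y(0)=0$ and $\dot y(\bar P)\ge0$, this gives $y\le Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
Fix $0<\nu<\min_IP/3$.

\emph{Lower bound.} Take any $(\eps,\delta)$-quiet maneuver, and set $Y_1=Y_-$ and $t_1=t(Y_-)$. Suppose that (\ref{eq:rec}) holds at $t_n$ with $Y=Y_n$, and that $y\le Y_n$ before $t_n$. Let $s_n$ be the zero given by Lemma \ref{lem:tug}. Put $Y_{n+1}=y(s_n)$, which is the maximum of $y$ up to $s_n$.

If $Y_{n+1}\ge Y_+$, stop and set $M=n$. Otherwise let
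\[
t_{n+1}=\lim_{Y\downarrow Y_{n+1}}t(Y).
\]
By continuity, (\ref{eq:rec}) holds at $t_{n+1}$ with $Y=Y_{n+1}$, and $y\le Y_{n+1}$ before that time. Since $y$ decreases just after $s_n$, we have $s_{n+1}\ge t_{n+1}>s_n$.

Lemma \ref{lem:tug}(ii) provides an interval after $s_n$ on which $\dot y<0$, and an interval before $s_{n+1}$ on which $\dot y>0$. They are disjoint. They also lie in $(s_n,s_{n+1})$, because $\dot y$ vanishes at both ends. As $Y_{n+1}-Y_n=O(\eps^2)$ and $P$ is uniformly continuous,
\[
s_{n+1}-s_n\ge P(Y_n)-3\nu.
\]
All $t_n$ are at most $t(Y_+)$, so the construction stops, and $t(Y_+)\ge s_M-O(\eps)$. By Lemma \ref{lem:tug}(i),
\[
\eps^2t(Y_+)\ge\sum_{n<M}\frac{P(Y_n)-3\nu}{G(Y_n)+o(1)}\,(Y_{n+1}-Y_n)-o(1).
\]
This is a Riemann sum of mesh $O(\eps^2)$, and $Y_M=Y_+-O(\eps^2)$. Therefore $\liminf\eps^2\mathcal T\ge\int_I(P-3\nu)/G$.

\emph{Upper bound.} Reach the peak $Y_1=Y_-$ by one run-up and one level flight. As $\tau\to0$ the level flight converges to the undamped one, with $V(Y_-)\to\sqrt{2W(Y_-)}>0$. So this stage takes a bounded time. It ends with $a=0$ and $v=\tau F_-\le\eps$.

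From a peak $Y_n<Y_+$, apply Lemma \ref{lem:ret} with $\kappa=\eps-\tau\varphi(Y_n)\in(0,\eps]$. The vehicle comes back to $y=Y_n$ with $v=\eps$ and $a=0$, having set no new record. Keep $a=0$ until the next peak $Y_{n+1}$. By Lemma \ref{lem:tug}(i), this takes the time $O(\eps)$, and
\[
Y_{n+1}-Y_n=\eps^2(G(Y_n)+o(1)).
\]
Every level in $(Y_n,Y_{n+1}]$ is first reached during this level flight, on which $v$ decreases from $\eps$ to $\tau\varphi(Y_{n+1})\ge0$. The maneuver is therefore $(\eps,0)$-quiet. Each cycle lasts at most $P(Y_n)+2\nu$, and the same Riemann sum gives $\limsup\eps^2\mathcal T\le\int_I(P+2\nu)/G$.

Letting $\nu\to0$ proves (\ref{eq:main}).
\end{proof}

\subsection{Wires with Memory}
In Assumption \ref{as:wire} the damping force responds instantly to the velocity, and tension begins a distance $\tau v$ before $x=0$. We now show that a damping limit exists without these simplifications. We use the generalized Voigt solid of linear viscoelasticity \cite{mainardi}, with an exact slack condition.

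\begin{assumption}[Wire with creep]\label{as:creep}
For positive constants $\omega$, $c_i$ and $\lambda_i$, $1\le i\le N_c$,
\[
F=\omega^2\max\Big\{0,\,x-\sum_i\xi_i\Big\},\qquad
\dot\xi_i=c_iF-\lambda_i\xi_i,
\]
and $\xi_i=0$ for $t\le0$.
\end{assumption}

\begin{theorem}\label{thm:creep}
Let Assumptions \ref{as:veh} and \ref{as:creep} hold with $N_c\ge1$. Suppose that $|a|\le\delta<F_{TH}$ when $F$ first reaches $F_{TH}$. Put
\begin{gather*}
b=F_{TH}-\delta,\qquad \mu=\sum_ic_i\lambda_i,\\
S=\min\Big\{\frac1\omega,\ \frac1{\max_i\lambda_i},\ \frac bj\Big\}.
\end{gather*}
Then the velocity $v_0$ at that time satisfies
\[
v_0\ge\frac{bS^3}{9\,\big(S^2+5/(\omega^2\mu)\big)}>0.
\]
\end{theorem}

The bound holds for maneuvers of any duration, even if $F_{TH}$ is known. The case $N_c=0$ is covered by Theorem \ref{thm:feas}(b). Thus, within Assumptions \ref{as:veh} and \ref{as:creep}, release speed and lean can both be made arbitrarily small if and only if the wire is purely elastic.

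\begin{proof}
Move the release to time $0$. For $s\ge0$ let $d(s)=F_{TH}-F(-s)\ge0$, and put $D=\int_0^Sd$. Solving for $\xi_i$ gives
\[
\dot\xi_i(-s)=c_i\lambda_i\int_0^\infty e^{-\lambda_i\sigma}d(s+\sigma)\,d\sigma-c_i\,d(s).
\]
This form has a definite sign at a running maximum, as in the extremum principle for fractional derivatives \cite{luchko}. Since $d(0)=0$ and $e^{\lambda_iS}<3$, it yields
\[
\dot\xi_i(0)\ge\tfrac13c_i\lambda_iD,\qquad
\dot\xi_i(-s)\le3\dot\xi_i(0)\quad(0\le s\le S).
\]
Because $\dot F(0)\ge0$, we obtain
\begin{equation}\label{eq:creep}
v_0\ge\sum_i\dot\xi_i(0)\ge\mu D/3.
\end{equation}
In particular, $\sum_i(\xi_i(0)-\xi_i(-s))\le3v_0s$ for $0\le s\le S$.

By (\ref{eq:veh}), $-\ddot x(-\sigma)\ge b-j\sigma-d(\sigma)$. Taylor's formula and $jS\le b$ give
\[
x(0)-x(-s)\ge v_0s+\tfrac13bs^2-sD\qquad(0\le s\le S).
\]
If $F(-s)>0$, the force law now implies
\[
d(s)/\omega^2\ge\tfrac13bs^2-sD-2v_0s.
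\]
If $F(-s)=0$ the same inequality holds, since then $d(s)/\omega^2\ge bS^2$. Integrating over $[0,S]$ and using $S\le1/\omega$ gives
\[
\frac{bS^3}{9}\le\frac{3D}{2\omega^2}+v_0S^2.
\]
The claim follows by inserting $D\le3v_0/\mu$ from (\ref{eq:creep}).
\end{proof}

\subsection{The Full Aerial Manipulator}
Consider the free-flight multibody model of \cite{byun21}, with the wire force acting on the end-effector. Its coordinates $q\in\mathbb R^8$ are the position, the Euler angles and two joint angles. Let $\hat n$ be the horizontal pulling direction, $v$ the velocity of the center of mass along $\hat n$, and $\chi$ the component of the unit thrust axis along $\hat n$. Let $T$ be the total thrust, and let $F$ now denote the axial component of the tension. For every motion of the arm,
\begin{equation}\label{eq:com}
\dot v=T\chi-F.
\end{equation}

\begin{assumption}\label{as:full}
The wire is elastic: $F=\Psi(q)$ with $\Psi$ Lipschitz, and $F=0$ initially. The motion $q(t)$ is $\mathcal C^1$ and stays in the envelope $0\le T\le T_m$, $\|\dot q\|\le\bar v$.
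\end{assumption}

Fix a Lipschitz constant $K$ of $\Psi$ that also satisfies $|v|,|\dot\chi|\le K\|\dot q\|$. We call a motion \emph{$\eps$-quiet} if $F$ reaches $F_+$, and if $\|\dot q\|\le\eps$ and $|\chi|\le F_-/(4T_m)$ whenever $F$ first reaches a level in $[F_-,F_+]$. Its duration is the first time at which $F=F_+$.

\begin{theorem}\label{thm:full}
Let Assumption \ref{as:full} hold, and put $h=F_-/(4K\bar v(1+T_m))$.

(a) Every $\eps$-quiet motion has duration at least
\[
h\Big(\frac{F_-(F_+-F_-)}{4K^2\eps^2}-1\Big).
\]

(b) Suppose also that the tension is $\varphi$ of the elongation, with $\varphi$ as in Assumption \ref{as:wire}, and that $\bar v>\sqrt{2W(Y_+)}$. Suppose that the arm can be locked so that, in level flight, the end-effector lies in the direction $-\hat n$ from the center of mass, and that all inputs near the hover input of this posture are admissible. If the wire is longer than a certain length independent of $\eps$, then from a suitable hover there are $\eps$-quiet motions of duration $O(\eps^{-2})$. At release they are level, do not rotate, and use the hover input.
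\end{theorem}

\begin{proof}
(a) Let $R$ be the set of times at which a level in $[F_-,F_+]$ is first reached. Let $\hat F$ be the running maximum of $F$, which is Lipschitz. Consider a time $t$ between the first passages of $F_-$ and $F_+$ at which $\hat F$ is differentiable. If $t\notin R$, then $\hat F$ is constant just before $t$, so its derivative is zero. If $t\in R$, then $\hat F(t)-\hat F(t-s)\le F(t)-F(t-s)$ for $s>0$, so its derivative is at most $K\eps$. Hence the measure of $R$ satisfies
\[
|R|\ge\frac{F_+-F_-}{K\eps}.
\]

For $t\in R$, (\ref{eq:com}) gives on $[t,t+h]$
\[
\dot v\le\tfrac14F_--F_-+K\bar vh(1+T_m)=-\tfrac12F_-.
\]
On $R$ we have $|v|\le K\eps$. So two points of $R$ that are at most $h$ apart are in fact at most $4K\eps/F_-$ apart. If the duration is $t_f$, covering $[0,t_f]$ by intervals of length $h$ gives
\[
|R|\le\Big(\frac{t_f}{h}+1\Big)\frac{4K\eps}{F_-}.
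\]
The two bounds on $|R|$ prove (a).

(b) Lock the arm and keep the center of mass on the horizontal axis of the socket. In level flight with the hover input, the tension passes through the center of mass. The vehicle then translates according to (\ref{eq:veh}) with $a=\tau=0$. Use the $O(\eps^{-2})$ level flights of Theorem \ref{thm:feas}(c), and continue each until the wire is slack again. Their durations are bounded, and their entry and exit speeds lie in $[V_-,V_+]$, where $V_\pm=\sqrt{2W(Y_\pm)}$.

Let $\ell$ be the distance from the center of mass to the end-effector. For $x\le-2\ell$ the wire is slack at every attitude. After each flight, coast to $x=-2\ell-V_+\Theta$. Then change the velocity to the next entry speed by a multiple of a fixed smooth nonnegative bump $a(t)$, stretched to the duration $\Theta$. The first run starts from hover at the same point. The wire is slack during each pulse.

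By flatness \cite{mellinger}, a pulse is realized by $\theta=\arctan(a/g)$, $T=\sqrt{g^2+a^2}$ and the torque given by Euler's equation. As $\Theta\to\infty$, these inputs tend uniformly to the hover input and the angular velocity tends to zero. So one $\Theta$, independent of $\eps$, meets all bounds. Each cycle then takes a bounded time and stays in $x\ge-2\ell-2V_+\Theta$, which is clear of the wall if the wire is long enough.
\end{proof}

\section{EXAMPLE \& DISCUSSION}
\subsection{Linear Wire}
Let $\varphi(y)=\omega^2\max\{y,0\}$, and put $\beta=\omega^3Y/j$ and $\psi=\omega t$. While $z>0$, the solution of (\ref{eq:z}) is
\[
z=\frac{j}{\omega^3}\,(\beta\cos\psi+\psi-\sin\psi).
\]
The derivative of this expression first vanishes at $\psi=2\arctan\beta$, where the bracket equals $2\arctan\beta-\beta$. Let $\beta_0\approx2.33$ be the positive root of $2\arctan\beta=\beta$. For $\beta\le\beta_0$ we have $z\ge0$ throughout, and
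\[
P=\frac4\omega\arctan\beta.
\]
For $\beta>\beta_0$ the wire becomes slack at the first zero $\psi_s$ of the bracket. Integrating $\ddot z=jt$ from there gives
\[
P=\frac2\omega\sqrt{\psi_s^2+2\beta\sin\psi_s+2\cos\psi_s-2}.
\]

As an illustration, take a mass of $3.5$ kg, a stiffness of $2000$ N/m, thresholds between $5$ and $10$ N, and $j=10$ m/s$^3$. A quasi-static pull can release the plug at a lean of $16$ deg. A single level tug cannot guarantee a speed below $10$ cm/s. For $\tau=0$, a level release at $2$ cm/s or less needs exactly $27$ tugs. The return time ranges from $0.23$ to $0.32$ s, and the leading term in (\ref{eq:main}) is about $7.5$ s. With a damping ratio $\omega\tau/2$ of $5\%$, the limit $\tau F_+$ is $1.2$ cm/s.

\subsection{Unknown Wires and Sliding Plugs}
For an elastic wire, the tugs can be scheduled without knowing $\varphi$. Enter the first level flight at the speed $\eps$. After a rebound at the speed $U$, enter the next one at the speed $\sqrt{U^2+\eps^2}$.

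This rule also covers a massless plug that slides before it comes out. Let $F=\varphi(x-s_p(\hat x))$, where $\hat x$ is the running maximum of $x$. The travel $s_p$ is an unknown continuous nondecreasing function with $s_p(0)=0$ and $s_p(X)<X$ for $X>0$. The release occurs at an unknown value $\hat x=X_*$.

Each loading retraces the previous unloading curve. By conservation of energy, the vehicle passes its previous maximum at the speed $\eps$ and then slows down. The release is therefore level and at speed at most $\eps$. Each completed tug increases $E(\hat x)=\int_0^{\hat x}\varphi(X-s_p(X))\,dX$ by $\eps^2/2$, so the plug comes out in tug number $\lceil2E(X_*)/\eps^2\rceil$.

\subsection{Scope}
The exact constant and the damping limits are proved for the one-axis model. For the full manipulator we have proved only the order $\eps^{-2}$, for an elastic wire. We do not claim that the damping limit survives when the arm is moved actively. The constructions assume exact tracking and enough room for the backswing, and they have not been tested in flight.

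\section{CONCLUSION}
We have treated the state at which a plug comes out as something to be designed. In the one-axis model, an elastic wire allows this state to be brought arbitrarily close to hover without knowledge of the breakaway force. The price is a task time of order $\eps^{-2}$, with the constant given by (\ref{eq:main}). Viscous damping in the wire sets a recoil limit that no loading history removes. Finding the exact constant under torque limits, and deciding how far an active arm can lower the damping limit, remain open.

\end{document}
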